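\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathscr S_m}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Sign Compensation for MIMO Systems with Unknown Diagonal Control Direction: The Minimax Number of Switches of Deterministic Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider MIMO systems whose $m$ input signs are unknown and piecewise constant, and compensators that may only change the signs of a given nominal control. As in recent work of Guti\'errez-Oribio and Stefanou, the state is measured exactly, a nominal Lyapunov function is known, and the effect of the inputs on it is at most $c_M$ times the nominal dissipation. Their unconditional scheduler cycles through all $2^m$ sign patterns. We give a scheduler that retains a chosen fraction $\kappa$ of the nominal dissipation, up to an arbitrarily small allowance, under any locally finite sequence of sign changes. For constant signs, its number of switches is at most the value of a finite game that depends only on $m$ and $(1-\kappa)/c_M$. No deterministic scheduler guarantees the corresponding decay rate with fewer switches, even for linear plants with bounded, piecewise continuous coefficients. Estimates of the game value give a threshold for deterministic stabilization under constant signs. For fixed $c_M<1$, $O(m)$ switches suffice, and for $c_M=1$, $O(m^2)$ suffice. For fixed $c_M>1$, exponentially many are necessary in the worst case and $O(m^2(2-1/c_M)^m)$ suffice; the exact exponent remains open. A randomized vector scheduler with one integrator per channel attains upper bounds of the same orders in expectation.
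\end{abstract}

\noindent\textit{Key words:} Unknown control direction; switching controllers; supervisory control; fundamental limitations; MIMO systems.

\section{Introduction}
\label{sec:Introduction}

A feedback law that stabilizes a plant can destabilize it when the polarity of an actuator is reversed. With one input there are two polarities to consider. With $m$ inputs there are $2^m$ combinations, and trying a new one makes the actuator commands jump. It is therefore natural to ask how many combinations a controller has to try.

The classical treatment of an unknown control direction is the oscillating adaptive gain of Nussbaum \cite{Nussbaum}, which Willems and Byrnes applied to a class of linear plants \cite{WB}. Such gains change the amplitude of the control, and they need additional properties when the unknown coefficient varies in time \cite{Chen}.

Switching logic offers an alternative. Fu and Barmish \cite{FB} run through a finite list of controllers and discard each one when it fails a performance test. Angeli and Mosca \cite{AM} use Lyapunov inequalities as the test for nonlinear plants. Logics for unknown control directions have been built around sliding modes \cite{OPH} and backstepping \cite{HY}.

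Several methods shorten the search by drawing conclusions about many candidates from one experiment. They include the localization method of Zhivoglyadov, Middleton and Fu \cite{ZMF} and the consistent model chasing of Ho, Le, Doyle and Yue \cite{HLDY}. Most recently, Sun and Jadbabaie \cite{SJ} bounded the identification time, up to logarithmic factors, by the independence number of a graph that records which models can be tested under which controllers. Their plants are linear and are excited by an additive probing signal. These three methods give upper bounds for discrete-time models in which the controller is not restricted to sign changes.

The closest work is that of Guti\'errez-Oribio and Stefanou \cite{GS}, who place a diagonal sign matrix between a nominal controller and the plant. Their vector scheduler \cite[Theorem~1]{GS} recovers the nominal loop if it reaches the correct pattern, but it need not reach it. Their scalar scheduler \cite[Theorem~2]{GS} ensures convergence when the signs are eventually constant, by cycling through all $2^m$ patterns with exponentially growing thresholds. Signs that keep changing are covered when the constant $c_M$ of Assumption~\ref{ass:cM} below is less than $1/2$ \cite[Proposition~1]{GS}. They leave open the design of coordinated vector schedulers of linear or near-linear complexity, and of reset mechanisms.

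Working under the assumptions of \cite{GS}, this paper contributes the following.
\begin{enumerate}
\item[(i)] A deterministic scheduler ensures convergence for every $c_M$ and every locally finite sign signal, with arbitrarily small overshoot of the Lyapunov function. Its switching bound does not depend on the initial state (Theorem~\ref{thm:upper}).
\item[(ii)] For constant signs and a prescribed decay rate, this bound is exactly the best worst-case bound of any deterministic scheduler (Theorem~\ref{thm:lower}).
\item[(iii)] For constant signs and fixed $c_M$, deterministic stabilization with polynomially many switches can be guaranteed if and only if $c_M\le1$. For $c_M>1$, the base $2$ of exhaustive search can still be lowered to $2-1/c_M$ (Theorem~\ref{thm:value} and Corollary~\ref{cor:threshold}).
\item[(iv)] A randomized vector scheduler with resetting integrators converges almost surely, without a reachability hypothesis. Its expected number of switches obeys upper bounds of the same orders (Theorem~\ref{thm:vector}).
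\end{enumerate}

Several ingredients are borrowed. The monitor is a Lyapunov falsification test in the spirit of \cite{FB,AM}, written as a cumulative-sum statistic \cite{Page}; it is responsible for the small overshoot. The removal of many candidates at once follows \cite{ZMF}. The game is modeled on Littlestone's optimal mistake bound and halving rule \cite{Littlestone}, and is related to the trial-and-error model of \cite{BCZ}. The randomized rule, and the base of the exponential upper bound, come from Sch\"oning's random walk for satisfiability \cite{Schoning}. The deterministic counterpart uses a maximization over signs in the manner of Bang \cite{Bang}. To our knowledge, the exact correspondence between sign compensation and this game is new, as are the resulting switching bounds and threshold.

\section{Problem statement}
\label{sec:Problem}

We use the model of \cite{GS},
\begin{equation}
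\dot\sigma=(I+\Delta(\sigma,t))B_0(\sigma,t)S(t)u+\phi(\sigma,t),
\label{eq:plant}
\end{equation}
with state $\sigma\in\R^n$ and input $u\in\R^m$. The known matrix $B_0$ has columns $b_i$ and a right inverse $B_0^+$. The terms $\Delta$ and $\phi$ are unknown, and $\norm{\Delta}\le\bar\delta$ for a known $\bar\delta$.

Let $\Sm$ be the set of diagonal $m\times m$ matrices with diagonal entries $\pm1$. We call its elements \emph{patterns} and write $S_i$ for the $i$th diagonal entry of $S$. The unknown signal $S(t)\in\Sm$ is right-continuous and \emph{locally finite}: it changes finitely often on each bounded interval. The control is
\begin{equation}
u=N(t)q,\qquad q=B_0^+f_1(\sigma,\nu),\qquad \dot\nu=f_2(\sigma,\nu),
\label{eq:control}
\end{equation}
where $f_1,f_2$ define the nominal controller and $N(t)\in\Sm$.

A \emph{deterministic scheduler} is any rule that determines $N(t)$ from the measurements on $[0,t]$, in such a way that $N$ is right-continuous. A \emph{switch} is an instant at which $N$ changes, in any number of entries. Measurements are exact unless stated otherwise.

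\begin{assum}
\label{ass:V}
A positive definite, radially unbounded $C^1$ function $V(\sigma,\nu)$ and a continuous positive definite function $W(\sigma,\nu)$ are known such that, for all states and times,
\[
\nabla_\sigma V^\top\bigl((I+\Delta)f_1+\phi\bigr)+\nabla_\nu V^\top f_2\le-W .
\]
\end{assum}

As in \cite{GS}, put $p=\nabla_\sigma V$ and
\[
\psi_i=|q_i|\bigl(|p^\top b_i|+\bar\delta\norm p\norm{b_i}\bigr),\qquad \Psi=\sum_{i=1}^m\psi_i .
\]
The derivative of $V$ differs from its nominal value by $\sum_i(S_iN_i-1)q_i\,p^\top(I+\Delta)b_i$. Hence
\begin{equation}
\dot V\le-W+2\sum_{i:\,S_i\ne N_i}\psi_i .
\label{eq:Vdot}
\end{equation}

\begin{assum}
\label{ass:sol}
For each constant $N$, the loop \eqref{eq:plant}--\eqref{eq:control} has Carath\'eodory or Filippov solutions from every initial condition. Along them, the $\psi_i$ are measurable and \eqref{eq:Vdot} holds almost everywhere. A solution that stays in a compact set can be continued.
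\end{assum}

\begin{assum}
\label{ass:cM}
The inequality $\Psi\le c_MW$ holds everywhere, for some constant $c_M>0$.
\end{assum}

These are the hypotheses of \cite{GS}, except that we do not need their condition that bounded solutions with integrable $W$ converge. Solutions are concatenated at switches, and $V(t)$, $W(t)$ denote values along a solution.

The designer chooses a \emph{recovery level} $\kappa\in[0,1]$ and an \emph{allowance} $\varepsilon:[0,\infty)\to(0,\infty)$ that is continuous, nonincreasing and tends to zero. The objective is to ensure
\begin{equation}
V(t)+\kappa\int_\tau^tW\le V(\tau)+\varepsilon(\tau)\qquad\text{for all }0\le\tau\le t,
\label{eq:goal}
\end{equation}
with few switches. This inequality has the following consequences.

\begin{lem}
\label{lem:goal}
Under Assumption~\ref{ass:V}, let a solution on $[0,\infty)$ satisfy \eqref{eq:goal}. Then $V(t)\le V(0)+\varepsilon(0)$ for all $t$. If $\kappa>0$, then $(\sigma,\nu)\to0$. If $W\ge aV$ with $a>0$, then
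\begin{equation}
e^{\kappa at}V(t)\le V(0)+\varepsilon(0)+\kappa a\int_0^te^{\kappa a\tau}\varepsilon(\tau)\,d\tau .
\label{eq:rate}
\end{equation}
\end{lem}

\begin{proof}
Taking $\tau=0$ gives the first claim, so the solution is bounded. If $\kappa>0$, it also shows that $W$ is integrable. Then $W(\tau_j)\to0$ along some sequence $\tau_j\to\infty$. Boundedness and positive definiteness give $V(\tau_j)\to0$, and \eqref{eq:goal} with $\tau=\tau_j$ gives $V(t)\to0$.

If $W\ge aV$, then $V(t)+\kappa a\int_\tau^tV\le V(\tau)+\varepsilon(\tau)$. Multiply by $\kappa ae^{\kappa a\tau}$, integrate over $\tau\in[0,t]$, and add the inequality for $\tau=0$. The term $\kappa a\int_0^te^{\kappa a\tau}V(\tau)\,d\tau$ appears on both sides, and cancelling it leaves \eqref{eq:rate}.
\end{proof}

\section{Switching sign compensation design}
\label{sec:Control}

The switching bounds below depend only on $m$ and on
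\begin{equation}
\mu:=\frac{1-\kappa}{2c_M}.
\label{eq:mu}
\end{equation}
For patterns $S,N$ and a probability vector $w\in\R^m$, define
\[
d(S,N):=\#\{i:S_i\ne N_i\},\qquad d_w(S,N):=\sum_{i:\,S_i\ne N_i}w_i .
\]
Thus $\sum_iw_iS_iN_i=1-2d_w(S,N)$.

Both of our schedulers change $N$ only at the \emph{alarms} $t_1,t_2,\ldots$ of a common monitor. Let $t_0=0$, let $N^k$ be the pattern used on $[t_k,t_{k+1})$, and put $M(t)=V(t)+\kappa\int_0^tW$. For $t\ge t_k$, let $\tau_k(t)$ be the last minimizer of $M$ on $[t_k,t]$. The next alarm is
\begin{equation}
t_{k+1}:=\inf\Bigl\{t>t_k:\ M(t)-M(\tau_k(t))\ge\frac{\varepsilon(t)}{(k+1)(k+2)}\Bigr\},
\label{eq:alarm}
\end{equation}
where $\inf\emptyset=\infty$. The auxiliary variables are
\begin{equation}
\theta_i(t):=\int_{\tau_k(t)}^t\psi_i,\qquad t_k<t\le t_{k+1},\quad i=1,\ldots,m .
\label{eq:theta}
\end{equation}
These are the channel integrators of \cite{GS}, now reset after each alarm and whenever $M$ attains its running minimum. At the alarm $t_{k+1}$, the monitor reports the probability vector
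\[
w^k:=\frac{\theta(t_{k+1})}{\sum_i\theta_i(t_{k+1})}.
\]
We call this alarm \emph{regular} if $S$ is constant on $[t_k,t_{k+1})$.

\begin{prop}
\label{prop:monitor}
Let Assumptions~\ref{ass:V}--\ref{ass:cM} hold, and let the patterns $N^k$ be chosen in any way.
\begin{enumerate}
\item[(a)] The alarms are strictly increasing. The solution exists and satisfies \eqref{eq:goal} on $[0,\sup_kt_k)$.
\item[(b)] Each $w^k$ is well defined. If the alarm $t_{k+1}$ is regular, then
\begin{equation}
d_{w^k}(S(t_k),N^k)>\mu .
\label{eq:cut}
\end{equation}
\item[(c)] Every correct selection is trapping: if $N^k=S(t_k)$, then no alarm occurs, and the loop is the nominal one, until $S$ changes.
\end{enumerate}
\end{prop}

\begin{proof}
The left-hand side of the inequality in \eqref{eq:alarm} is continuous and vanishes at $t_k$, while the threshold is continuous and positive. Hence $t_{k+1}>t_k$. For $t_k\le\tau\le t\le t_{k+1}$,
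\[
M(t)-M(\tau)\le M(t)-M(\tau_k(t))\le\frac{\varepsilon(\tau)}{(k+1)(k+2)} .
\]
Split a general interval $[\tau,t]$ at the alarms and add these inequalities. Since $\varepsilon$ is nonincreasing and $\sum_{k\ge0}1/((k+1)(k+2))=1$, we obtain \eqref{eq:goal}. The state therefore stays in a compact set and the solution can be continued. This proves (a).

Integrate \eqref{eq:Vdot} from $\tau_k(t_{k+1})$ to $t_{k+1}$. The increment of $M$ is positive and at most $2\sum_i\theta_i$, so $w^k$ is well defined. Assumption~\ref{ass:cM} gives $(1-\kappa)W\ge2\mu\Psi$. At a regular alarm, the same integration therefore yields
\[
0<-2\mu\sum_{i=1}^m\theta_i+2\sum_{i:\,S_i(t_k)\ne N^k_i}\theta_i ,
\]
which is \eqref{eq:cut}. Finally, \eqref{eq:cut} is impossible when $N^k=S(t_k)$, which proves (c).
\end{proof}

An alarm thus says more than that the current pattern is wrong. By \eqref{eq:cut}, it excludes a weighted Hamming ball around that pattern. The two schedulers use this information in different ways.

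\subsection{Pattern elimination scheduler}

For $\cC\subseteq\Sm$, write
\[
\cC[N,w]:=\{S\in\cC:\ d_w(S,N)>\mu\}.
\]
Consider the following game. In each round a player proposes $N\in\Sm$, an opponent answers with a probability vector $w$, and the current set $\cC$ is replaced by $\cC[N,w]$. Let $R(\cC)$ be the least number of rounds in which the player can force the set to become empty. Proposing a member of $\cC$ removes it, so $R(\cC)\le|\cC|$. We have $R(\emptyset)=0$, and considering the first round gives
\begin{equation}
R(\cC)=1+\min_N\max_wR(\cC[N,w])\qquad\text{for }\cC\ne\emptyset .
\label{eq:R}
\end{equation}
Define
\[
Q_m(\mu):=R(\Sm)-1 .
\]
The game is finite, since there are finitely many subsets of $\Sm$. Whether a given subset equals $\cC[N,w]$ for some $w$ is a linear feasibility problem.

The \emph{elimination scheduler} starts from $\cC_0=\Sm$ and takes for $N^k$ a minimizer in \eqref{eq:R} with $\cC=\cC_k$. At the next alarm it sets $\cC_{k+1}=\cC_k[N^k,w^k]$ if this set is nonempty. Otherwise it \emph{restarts} with $\cC_{k+1}=\Sm$.

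\begin{thm}
\label{thm:upper}
Let Assumptions~\ref{ass:V}--\ref{ass:cM} hold and let $S(\cdot)$ be locally finite. With the elimination scheduler, every maximal solution exists on $[0,\infty)$ and satisfies \eqref{eq:goal}. If $S$ changes $J$ times in $(0,T)$, then the number of switches in $(0,T]$ is at most
\begin{equation}
(J+1)\,Q_m(\mu)+J .
\label{eq:count}
\end{equation}
In particular, at most $Q_m(\mu)$ switches occur if $S$ is constant. If $\kappa>0$, then $(\sigma,\nu)\to0$, even when $S$ changes infinitely often, and $\sum_i\theta_i\le c_M(V(0)+\varepsilon(0))/\kappa$ at all times.
\end{thm}

\begin{proof}
Call the period from time $0$, or from a restart, to the next restart a \emph{run}. By \eqref{eq:R}, each elimination lowers $R$ by at least one. A completed run thus has at most $Q_m(\mu)+1$ alarms, and an unfinished run has at most $Q_m(\mu)$.

Suppose that $S$ is constant during a run. Then all its alarms are regular, and by \eqref{eq:cut} the true pattern is never removed. The set cannot become empty. Hence every completed run has a change of $S$ in its interior, and at most $J$ runs are completed by time $T$. This gives \eqref{eq:count}.

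Alarms therefore do not accumulate, and Proposition~\ref{prop:monitor}(a) gives global existence and \eqref{eq:goal}. Convergence follows from Lemma~\ref{lem:goal}. Finally, $\sum_i\theta_i\le c_M\int_0^\infty W$, and \eqref{eq:goal} bounds this integral by $(V(0)+\varepsilon(0))/\kappa$.
\end{proof}

\subsection{Optimal number of switches}

The elimination scheduler keeps only the vectors $w^k$ from the measured trajectory. We now show that, in the worst case, the rest of the trajectory is of no help. For $c>0$, let $\mathcal L_m(c)$ be the class of systems
\begin{equation}
\dot\sigma=A(t)\sigma+Su,\qquad q=-c\sigma,\qquad\sigma\in\R^m,
\label{eq:linear}
\end{equation}
where $S\in\Sm$ is constant and $A$ is piecewise continuous with
\begin{equation}
A+A^\top\preceq2(c-1)I,\qquad\norm A\le3c+5 .
\label{eq:class}
\end{equation}
They satisfy Assumptions~\ref{ass:V}--\ref{ass:cM} with
\[
B_0=I,\quad\bar\delta=0,\quad V=\tfrac12\norm\sigma^2,\quad W=\norm\sigma^2,\quad\psi_i=c\sigma_i^2,\quad c_M=c .
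\]
Choose the allowance so that $e^{2\kappa t}\varepsilon(t)$ is integrable. By Theorem~\ref{thm:upper} and \eqref{eq:rate}, the elimination scheduler then achieves
\begin{equation}
\sup_{t\ge0}e^{\kappa t}\norm{\sigma(t)}<\infty
\label{eq:decay}
\end{equation}
on all of $\mathcal L_m(c)$ with at most $Q_m(\mu)$ switches.

\begin{thm}
\label{thm:lower}
Fix $c>0$, $\kappa\in[0,1]$ and $\sigma(0)\ne0$, and let $\mu=(1-\kappa)/(2c)$.
\begin{enumerate}
\item[(a)] A deterministic scheduler that achieves \eqref{eq:decay} on every system in $\mathcal L_m(c)$ switches at least $Q_m(\mu)$ times on one of them. The minimax number of switches for \eqref{eq:decay} is therefore exactly $Q_m(\mu)$.
\item[(b)] The lower bound remains valid when $A$ is restricted to be $C^\infty$, provided that the controller and the scheduler must work with every continuous measurement $y$ satisfying $\norm{y-\sigma}\le\eta\norm\sigma$. Here $\eta>0$ is arbitrary.
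\end{enumerate}
\end{thm}

\begin{proof}
Write $Q=Q_m(\mu)$; we may assume $Q\ge1$. In this proof, $t_k$ and $N^k$ denote the switching instants and patterns of the given scheduler, with $t_0=0$. We construct a measured path $y$ in stages $k=0,\ldots,Q-1$, starting from $y(0)=\sigma(0)$ and $\cC_0=\Sm$.

\emph{Step 1: the path.} Suppose that $y$ is defined and nonzero on $[0,t_k]$, and that $R(\cC_k)\ge Q+1-k$. By \eqref{eq:R}, there is a probability vector $w^k$ such that $\cC_{k+1}:=\cC_k[N^k,w^k]$ satisfies $R(\cC_{k+1})\ge Q-k\ge1$. This set is nonempty, and
\[
\mu_k:=\min_{S\in\cC_{k+1}}d_{w^k}(S,N^k)\in(\mu,1].
\]
Choose a unit vector $v^k$ with $(v^k_i)^2=w^k_i$ for all $i$ and $y(t_k)^\top v^k\ge0$.

Describe the path by its direction $v=y/\norm y$ and its growth rate $\ell=\frac{d}{dt}\ln\norm y$. Continue $y$ from its value at $t_k$ as a $C^\infty$ path on $[t_k,\infty)$ such that
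\begin{itemize}
\item $\norm{\dot v}\le2$, and $v=v^k$ for $t\ge t_k+1$;
\item $\ell$ is nondecreasing, $\ell=-2$ on $[t_k,t_k+1]$, and $\ell=2c\mu_k-1$ for $t\ge t_k+2$.
\end{itemize}
This is possible because $v$ has to turn through an angle of at most $\pi/2<2$.

\emph{Step 2: every surviving pattern explains the path.} For $S\in\cC_{k+1}$ and $t\ge t_k$, put
\[
g=\dot v+\ell v+cSN^kv,\qquad A_k=(v^\top g)I+gv^\top-vg^\top .
\]
Then $A_kv=g$, so
\begin{equation}
\dot y=A_ky-cSN^ky .
\label{eq:explain}
\end{equation}
The skew-symmetric part of $A_k$ has norm $\norm{g-(v^\top g)v}$, and its symmetric part is $(v^\top g)I$. Hence $\norm{A_k}=\norm g\le2+(2c+2)+c=3c+4$. Since $v^\top\dot v=0$,
\[
v^\top g=\ell+c\sum_iv_i^2S_iN_i^k .
\]
On $[t_k,t_k+1]$ this is at most $c-2$. At later times it is at most
\[
2c\mu_k-1+c\bigl(1-2d_{w^k}(S,N^k)\bigr)\le c-1 .
\]
Thus $A_k$ satisfies \eqref{eq:class} on $[t_k,\infty)$.

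The sets $\cC_j$ are nested, so the same $S$ can be used in all earlier stages. Set $A=A_j$ on $[t_j,t_{j+1})$ for $j<k$, and $A=A_k$ on $[t_k,\infty)$. The system $(A,S)$ belongs to $\mathcal L_m(c)$. By \eqref{eq:explain}, uniqueness for linear equations and causality, its closed loop reproduces $y$ and $N^0,\ldots,N^k$ up to the first switch after $t_k$.

\emph{Step 3: a switch is forced.} If there were no such switch, the state would equal $y$ for all time. Its final growth rate would be $2c\mu_k-1>2c\mu-1=-\kappa$, contrary to \eqref{eq:decay}. Hence the scheduler switches at a finite time $t_{k+1}$. This time and the new pattern depend only on $y$, and not on the choice of $S\in\cC_{k+1}$. Keep $y$ on $[0,t_{k+1}]$ and start the next stage. On the system built at stage $Q-1$, the scheduler switches at $t_1,\ldots,t_Q$. This proves (a).

\emph{Step 4: smooth coefficients.} For (b), it suffices to replace each system $(A,S)$ of Step~2 by a smooth one for which $y$ is an admissible measurement. Let $N(\cdot)$ follow $N^0,\ldots,N^k$ and remain at $N^k$, so that the input is $u=-cNy$.

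Take $h\in(0,1/2)$ smaller than every $t_{j+1}-t_j$ with $j<k$. On each interval $[t_j,t_j+h]$, $1\le j\le k$, replace $A$ by a convex combination of $A_{j-1}$ and $A_j$ that passes smoothly from the first to the second. The result $\tilde A$ is $C^\infty$, satisfies \eqref{eq:class} by convexity, and has norm at most $3c+4$. Let $\dot z=\tilde Az+Su$ with $z(0)=y(0)$. By Gr\"onwall's inequality, $z\to y$ uniformly on $[0,t_k+1]$ as $h\to0$.

Fix a smooth function $\chi$ that decreases from $1$ to $0$, with $\dot\chi$ supported in $(t_k+\frac12,t_k+1)$. Put
\[
\sigma=y+\chi(z-y),\qquad \hat A=\tilde A+\dot\chi\,\frac{(z-y)\sigma^\top}{\norm\sigma^2}.
\]
For small $h$, we have $\sigma\ne0$ and $\norm{y-\sigma}\le\eta\norm\sigma$ at all times, and $\norm{\hat A-\tilde A}\le1$. Since $\tilde A=A$ wherever $\chi\ne1$, differentiation gives $\dot\sigma=\hat A\sigma+Su$. On $(t_k+\frac12,t_k+1)$, the paths $y,z$ are smooth and $\tilde A+\tilde A^\top\preceq2(c-2)I$. Hence $\hat A$ is $C^\infty$ and satisfies \eqref{eq:class}. Step~3 now applies to $(\hat A,S)$, because $\sigma=y$ for $t\ge t_k+1$.
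\end{proof}

\begin{rem}
At time $t_Q$ one may fix $S\in\cC_Q$ on $[0,t_Q)$ and repeat the construction from the full set $\Sm$. A deterministic scheduler that must achieve \eqref{eq:decay} with up to $J$ sign changes can thus be forced to switch $(J+1)Q_m(\mu)$ times. The bound \eqref{eq:count} is therefore within $J$ of the optimum.
\end{rem}

\begin{rem}
The measurement error in (b) plays a real role. If $A$ is continuous and $\sigma$ is known exactly, then flipping a channel with $\sigma_i\ne0$ reveals $S_i$ through the jump of $\dot\sigma_i$.
\end{rem}

It remains to estimate the value of the game. Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$, with $H(0)=0$.

\begin{thm}
\label{thm:value}
For all $m\ge1$ and $\mu\ge0$, we have $Q_m(\mu)\le2^m-1$. Moreover:
\begin{enumerate}
\item[(a)] $Q_m(\mu)=0$ if $\mu\ge1$, and $Q_m(\mu)\ge m$ if $\mu<1$.
\item[(b)] If $1/2<\mu<1$, then $Q_m(\mu)\le m/\log_2(2\mu)$.
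\item[(c)] If $\mu\le1/2$, then $Q_m(\mu)\le2m(m+1)(2-2\mu)^m$.
\item[(d)] If $\mu<1/2$ and $\rho:=1-2\mu$, then
\[
Q_m(\mu)+1\ge\max\Bigl\{2^{(1-H(\mu))m},\ \exp\bigl(\tfrac{\rho}{8}\lfloor m\sqrt\rho\rfloor\bigr)\Bigr\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $Q=Q_m(\mu)$. The first claim follows from $R(\Sm)\le2^m$. We use two counting observations.
\begin{itemize}
\item[(U)] Suppose that every nonempty $\cC$ admits an $N$ with $|\cC[N,w]|\le(1-\alpha)|\cC|$ for all $w$. Then $2^m(1-\alpha)^Q\ge1$, since otherwise the player could empty $\Sm$ in $Q$ rounds.
\item[(L)] Suppose that, for some probability law $\pi$ on $\Sm$, every $N$ admits a $w$ with $\pi\{S:d_w(S,N)\le\mu\}\le\alpha$. Then $(Q+1)\alpha\ge1$, since the opponent can limit the mass removed in each round to $\alpha$.
\end{itemize}

(a) If $\mu\ge1$, the first round removes every pattern. If $\mu<1$, let the opponent answer in round $j$ with the $j$th coordinate vector. This fixes only the entry $S_j$, so one pattern survives $m$ rounds.

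(b) Let $N$ be the entrywise majority of $\cC$. For every $w$, the mean of $d_w(S,N)$ over $S\in\cC$ is at most $1/2$. By Markov's inequality, $|\cC[N,w]|\le|\cC|/(2\mu)$. Apply (U).

(c) The case $\mu=0$ follows from $Q<2^m$. Otherwise put
\[
\mu'=\frac{m\mu}{m+1},\qquad\beta=\frac{\mu'}{1-\mu'}\in(0,1),\qquad F(N)=\sum_{S\in\cC}\beta^{d(S,N)},
\]
and let $N$ maximize $F$ over $\Sm$. The maximum is at least the average, so
\begin{equation}
F(N)\ge|\cC|\Bigl(\frac{1+\beta}2\Bigr)^m=\frac{|\cC|}{(2-2\mu')^m}\ge\frac{|\cC|}{e\,(2-2\mu)^m}.
\label{eq:F}
\end{equation}
The last step uses $(1-\mu')/(1-\mu)\le1+1/(m+1)$.

Give $S\in\cC$ the probability $P(S)=\beta^{d(S,N)}/F(N)$, and let $P_i=P\{S_i\ne N_i\}$. Flipping $N_i$ multiplies $F$ by $P_i/\beta+(1-P_i)\beta$. By maximality this factor is at most $1$, which means that $P_i\le\beta/(1+\beta)=\mu'$. This holds for every $i$, so the $P$-mean of $d_w(S,N)$ is at most $\mu'$ for every $w$. Markov's inequality gives
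\[
P\{d_w(S,N)\le\mu\}\ge1-\frac{\mu'}{\mu}=\frac1{m+1}.
\]
Each pattern has probability at most $1/F(N)$, so at least $F(N)/(m+1)$ patterns are removed. By \eqref{eq:F}, (U) applies with $1/\alpha=e(m+1)(2-2\mu)^m$. It gives $Q\le m\ln2/\alpha$, and $e\ln2<2$.

(d) For the first bound, take $\pi$ and $w$ uniform in (L), and use the standard estimate $\sum_{j\le\mu m}\binom mj\le2^{H(\mu)m}$.

For the second bound, let $l=\lfloor\rho^{-1/2}\rfloor$. Form $L=\lfloor m/l\rfloor\ge\lfloor m\sqrt\rho\rfloor$ disjoint blocks of $l$ channels; we may assume $L\ge1$. Under $\pi$, the unused entries equal $+1$ and the blocks are independent. Within a block, the first $j$ entries equal $+1$ and the others equal $-1$. Each value $j\in\{1,\ldots,l-1\}$ has probability $\rho/2$, and the values $j=0$ and $j=l$ share the remaining probability equally.

Given $N$, we choose in each block weights $a_i\ge0$, not all zero, such that the block sum $X=\sum_ia_i(S_iN_i-\rho)$ satisfies
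\begin{equation}
\mathbb E\,e^X\le e^{-\rho/8}.
\label{eq:block}
\end{equation}
Indices are local to the block, and unspecified weights are zero.

If $N_i\ne N_{i+1}$ for some $i$ in the block, take $a_i=a_{i+1}=\frac12\ln2$. Then $\frac12(S_iN_i+S_{i+1}N_{i+1})$ is at most the indicator of $\{j=i\}$. Hence
\[
\mathbb E\,e^X\le2^{-\rho}(1+\rho/2)\le e^{-(\ln2-1/2)\rho}\le e^{-\rho/8}.
\]
Otherwise $N$ is constant on the block. Take $i=l$ if its value is $+1$, and $i=1$ if its value is $-1$. In both cases $\mathbb E[S_iN_i]=-(l-1)\rho/2$. Put $a_i=(l+1)\rho/2$. Hoeffding's lemma \cite{Hoeffding} states that $\mathbb E\,e^{aY}\le e^{a\mathbb EY+a^2/2}$ when $|Y|\le1$. It gives $\mathbb E\,e^X\le e^{-a_i^2/2}\le e^{-\rho/8}$, because $(l+1)^2\rho>1$. This proves \eqref{eq:block}.

Normalize the weights of all the blocks to one probability vector $w$. The event $d_w(S,N)\le\mu$ is the event that the $L$ block sums have a nonnegative total. By independence, \eqref{eq:block} and Markov's inequality, its probability is at most $e^{-L\rho/8}$. Apply (L).
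\end{proof}

\begin{cor}
\label{cor:threshold}
Let $S$ be constant and let Assumptions~\ref{ass:V}--\ref{ass:cM} hold. For a suitable $\kappa>0$, the elimination scheduler drives $(\sigma,\nu)$ to the origin with at most
\[
\begin{cases}
0&\text{if }c_M<1/2,\\[1mm]
m\big/\log_2\dfrac{1+c_M}{2c_M}&\text{if }1/2\le c_M<1,\\[3mm]
6m(m+1)\,(2-1/c_M)^m&\text{if }c_M\ge1
\end{cases}
\]
switches. Conversely, consider a deterministic scheduler that keeps the state of every system in $\mathcal L_m(c_M)$ bounded. In the worst case it makes at least $m$ switches if $c_M>1/2$, and at least $2^{(1-H(1/(2c_M)))m}-1$ switches if $c_M>1$.
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:value} with $\kappa=1-2c_M$, $\kappa=(1-c_M)/2$ and $\kappa=1/m$, respectively. In the third case, $2-2\mu\le(2-1/c_M)(1+1/m)$, and $2e<6$. For the converse, apply Theorems~\ref{thm:lower} and~\ref{thm:value} with $\kappa=0$.
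\end{proof}

\begin{rem}
The recovery level trades decay rate against switches. For $\kappa=1$, Theorem~\ref{thm:value} gives $Q_m(0)=2^m-1$. A deterministic guarantee of the full nominal rate thus costs as many switches as exhaustive search. For every fixed $\kappa<1$ and fixed $c_M$, the cost is smaller by a factor exponential in $m$.
\end{rem}

\subsection{Coordinated vector scheduler}

The elimination scheduler stores a subset of $\Sm$. The next scheduler stores only the current pattern and the variables of the monitor, and it does not use the value of $c_M$. Start from any pattern and let
\[
p_0:=\frac1{2(m+1)^2}.
\]
At the alarm $t_{k+1}$, use fresh random draws as follows.
\begin{itemize}
\item With probability $1-p_0$, flip one channel, choosing channel $i$ with probability $w^k_i$.
\item With probability $p_0$, draw $N^{k+1}$ uniformly from $\Sm$.
\end{itemize}
This is a weighted form of Sch\"oning's walk \cite{Schoning}, in which an alarm takes the place of a violated clause. If solutions are not unique, we consider any measurable selection of them that does not anticipate future draws.

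\begin{thm}
\label{thm:vector}
Let Assumptions~\ref{ass:V}--\ref{ass:cM} hold and fix a locally finite signal $S(\cdot)$. With the coordinated vector scheduler, the solution almost surely exists on $[0,\infty)$ and satisfies \eqref{eq:goal}. It thus converges to the origin almost surely if $\kappa>0$. If $S$ is constant on $[T_a,T_b)$, where $T_b\le\infty$, then the expected number of switches in $(T_a,T_b)$ is at most
\begin{equation}
1+4(m+1)^2\max\{1,\,2-2\mu\}^m .
\label{eq:expected}
\end{equation}
If $2\mu-1\ge1/m$, it is also at most $1+2m/(2\mu-1)$.
\end{thm}

\begin{proof}
Let $K$ be the number of alarms in $(T_a,T_b)$ after the first one. All of these are regular. Write $D=d(S,N)$. By \eqref{eq:cut}, a single-channel flip at a regular alarm lowers $D$ by one with conditional probability greater than $\mu$, and otherwise raises it by one.

Put
\[
\bar\mu=\min\{\mu,\tfrac12\},\qquad\gamma=\frac m{m+1},\qquad\beta=\frac{\gamma\bar\mu}{1-\bar\mu}\in[0,1),\qquad Z=\beta^D,
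\]
with $0^0=1$. If $\bar\mu>0$, a flip multiplies $Z$, in conditional mean, by at least
\[
\frac{\bar\mu}\beta+(1-\bar\mu)\beta=\frac{1-\bar\mu}\gamma+\bar\mu\gamma\ge\frac{\gamma+\gamma^{-1}}2=1+\frac1{2m(m+1)}\ge\frac1{1-p_0}.
\]
If $\bar\mu=0$, then $Z=0$ before every regular alarm, since $D\ge1$. A uniform draw gives $Z$ the mean $((1+\beta)/2)^m$. In both cases, therefore, the conditional mean increment of $Z$ at a regular alarm is at least
\[
p_0\Bigl(\frac{1+\beta}2\Bigr)^m=p_0\,\frac{\bigl(1-\bar\mu/(m+1)\bigr)^m}{(2-2\bar\mu)^m}\ge\frac{p_0}{2(2-2\bar\mu)^m}=:\alpha ,
\]
by Bernoulli's inequality. Sum the increments over the first $\min\{K,j\}$ of these alarms. Since $0\le Z\le1$, we obtain $\alpha\,\mathbb E\min\{K,j\}\le1$. Letting $j\to\infty$ gives $\mathbb EK\le1/\alpha$, and hence \eqref{eq:expected}.

Now let $\omega:=2\mu-1\ge1/m$. The conditional mean increment of $D$ at a regular alarm is at most
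\[
-(1-p_0)\omega+\frac{p_0m}2\le-\frac78\omega+\frac1{4m}\le-\frac\omega2 .
\]
Since $0\le D\le m$, the same summation gives $\mathbb EK\le2m/\omega$.

There are countably many maximal intervals on which $S$ is constant. Almost surely, each of them contains finitely many alarms. A bounded interval meets only finitely many of them, so alarms do not accumulate. Proposition~\ref{prop:monitor}(a) and Lemma~\ref{lem:goal} complete the proof.
\end{proof}

\subsection{Comparison of the schedulers}

Both schedulers leave the magnitude of each nominal input unchanged. Both keep a correctly selected pattern for as long as it remains correct, without the residual-length or growth conditions of \cite{GS}. Like the scalar scheduler of \cite{GS}, they may settle on a wrong pattern that is harmless along the trajectory. In that case \eqref{eq:goal} still holds, but we do not claim that nominal finite-time convergence is inherited.

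The elimination scheduler is optimal in the sense of Theorem~\ref{thm:lower}, but it is expensive to compute. Its minimizer may be replaced by the majority pattern, or by the maximizer of $F$, from the proof of Theorem~\ref{thm:value}. The proof of Theorem~\ref{thm:upper} then gives \eqref{eq:count} with $Q_m(\mu)$ replaced by the bound in Theorem~\ref{thm:value}(b) or (c), respectively.

The coordinated vector scheduler uses $O(m)$ variables and $O(m)$ arithmetic operations per alarm. The question in \cite{GS} about near-linear complexity therefore has two answers. A vector scheduler with linear memory and almost sure convergence exists for every $c_M$. A near-linear worst-case number of switches is attainable when $c_M<1$, and is impossible for deterministic schedulers when $c_M>1$.

Our upper bounds use exact measurements, and we impose no minimum time between switches. A small allowance can make the alarms close together, although it does not affect the bounds on their number.

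\section{Analytical validation}
\label{sec:Examples}

Two examples that can be solved by hand compare these results with the schedulers of \cite{GS}. In both, the auxiliary variables of \cite{GS} start at zero.

\subsection{Redundant actuators}

Consider $\dot\sigma=\sigma+S_1u_1+S_2u_2$ with $q_1=q_2=-\sigma$. The assumptions hold with $V=\sigma^2/2$, $W=\psi_1=\psi_2=\sigma^2$ and $c_M=2$.

The vector scheduler of \cite{GS} flips channel $i$ when $\int_0^t\psi_i$ crosses a threshold. After normalization by the adaptation gains, the thresholds are the same in both channels, with or without the online update. The channels therefore flip together, and $N=\pm I$ at all times. For $S=\diag(1,-1)$ the inputs cancel, and $\sigma(t)=e^t\sigma(0)$. The reachability hypothesis of \cite[Theorem~1]{GS} can thus fail on a scalar linear plant. For any $\kappa>0$, Theorem~\ref{thm:upper} gives convergence with at most three switches, and Theorem~\ref{thm:vector} gives convergence almost surely.

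\subsection{Decoupled channels}

Take \eqref{eq:linear} with $A=(c-1)I$ and $c\ge1$, and let $\sigma(0)$ have no zero entry. Under a fixed pattern, each $\sigma_i^2$ is an exponential, with exponent $-2$ in a correct channel and $2(2c-1)\ge2$ in a wrong one. Hence $\dot V\ge-\Psi/c$. Moreover, $\int\Psi\le2c\sup_tV(t)$ over any interval on which the pattern is fixed.

The scalar scheduler of \cite{GS} holds its $k$th pattern until $\int\Psi$ has increased by $\lambda_0r^k$, where $r>1+2c\ge3$. By \cite[Theorem~2]{GS}, it stops at some index $k(S)$, and $V\to0$. The last pattern must equal $S$, because a wrong channel diverges. The $2^m$ indices $k(S)$ are therefore distinct. Each of them satisfies
\[
cV(0)\le\int_0^\infty\Psi\le\sum_{j\le k(S)}\lambda_0r^j\le\tfrac32\lambda_0r^{k(S)} .
\]
The largest index exceeds the smallest by at least $2^m-1$. For the pattern $S$ with the largest index, the interval with index $k(S)-1$ is completed, and on it $\int\Psi\ge\frac23cV(0)r^{2^m-2}$. Consequently, for every such tuning and every ordering of the patterns, some constant $S$ gives
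\[
\sup_tV(t)\ge3^{\,2^m-3}\,V(0).
\]
On the same plant, the schedulers of Section~\ref{sec:Control} give $\sup_tV(t)\le V(0)+\varepsilon(0)$.

\section{Conclusions}
\label{sec:Conclusions}

Under the assumptions of \cite{GS}, a failed Lyapunov test excludes a weighted Hamming ball of sign patterns. On a class of linear time-varying plants, nothing more can be learned in the worst case. For constant signs, this identifies the minimax number of switches of deterministic schedulers with the game value $Q_m(\mu)$. It also places the boundary between polynomial and exponential search at $c_M=1$. The proposed schedulers tolerate any locally finite sequence of sign changes, and the randomized one needs only linear memory.

The exponential growth rate of $Q_m(\mu)$ for $0<\mu<1/2$ is not determined here. For small $\rho=1-2\mu$, Theorem~\ref{thm:value} places it between $\rho^{3/2}/8$ and $\rho$. The sphere-covering exponent, which is of order $\rho^2$, is therefore not the answer. Other open problems are lower bounds for randomized schedulers, and upper bounds under measurement noise or a prescribed dwell time.

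\end{document}
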